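# WHICH ENTRIES DOES A RANK TEST NEED? A GRAPHICAL EFFECTIVE SAMPLE SIZE FOR MISSING DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A covariance-rank test on incomplete data can keep only the rows that are complete for the query, or it can use every observed pair, as the recent test MART does. We ask how much of the complete-data information the best test can guarantee over all parameters of a linear Gaussian causal model. For every d-separation query, in every DAG with latent variables and under any MCAR mechanism, we give the exact answer. It is the smallest probability of jointly observing two *witnesses*, which are variable sets read from the graph. We also solve the problem for two broad classes of latent rank constraints. If entries are observed independently with probability $p$, the answer is $p^{r+2}$ for an $r$-factor model and $p^{2r+2}$ for two clusters with $r$ factors each, however many variables the query contains. A test that does not know the graph attains these values. Test-wise deletion retains $p^n$ on $n$ variables. Every pairwise method, including MART, has worst-case efficiency zero once the exponent exceeds two.

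## 1 INTRODUCTION AND RELATED WORK

The rank of a cross-covariance block measures the size of a bottleneck in a linear causal graph (Sullivant et al., 2010). Rank tests therefore cover conditional independence and also detect latent variables. Algorithms that use them, such as RLCD (Dong et al., 2024), can issue queries involving most of the observed variables.

Large queries are costly when entries are missing, because test-wise deletion leaves exponentially few rows. MART (Anonymous, 2027) avoids this by estimating each covariance from its own observed pairs and calibrating for their joint uncertainty. Its Theorem 6 proves a power gain over deletion when the tested pair is independent of the other query variables. Such a gain cannot be expected everywhere, since pairwise estimation can lose to deletion in regression (Haitovsky, 1968; Xu et al., 2022).

This raises a question that concerns neither test in particular. *Given the graph and the query, which entries must be observed together, and how much power can then be guaranteed?* The closest earlier work characterizes efficiency at a fixed distribution (Berrett, 2024) or estimates the fraction of missing information in a fitted model (Savalei & Rhemtulla, 2012). To our knowledge, the worst case over a causal model has not been determined. Appendix G gives further background and the origins of our tools. Our contributions are the following.

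- We define witnesses and use them to bound the efficiency of every rank query, with no condition on coefficients or noise variances (Thm. 1). The bound is exact for every d-separation query (Thm. 2). This gives a graphical criterion for when test-wise deletion is minimax.
- We find the exact efficiency for latent queries whose two sides have separate latent parents (Thm. 3), and for shared factors under exchangeable missingness (Thm. 4). We also show that no formula of this type covers all graphs and all masks (Prop. 2).
- We show that statistics built from too few variables at a time have zero worst-case efficiency (Thm. 5). Witnesses also give a finite-sample guarantee with no condition number (Prop. 3).

## 2 PRELIMINARIES

### 2.1 Problem Setting

Let $\mathcal G$ be a DAG on $V$. A query consists of possibly overlapping sets $A,B\subseteq V$ of sizes $a,b$. Like deletion and MART, the tests considered here use the $n$ columns in $O=A\cup B$. We therefore call every node in $L=V\setminus O$ *latent*. The model is

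$$FX=\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega),\qquad \Omega=\operatorname{diag}(\omega_z)\succ0. \tag{1}$$

Here $F_{zz}=1$, the entry $F_{zi}$ is free if $i\to z$, and all other entries vanish. Write $\Sigma=\operatorname{Cov}(X_O)$.

Let $r<\min(a,b)$ be the generic rank of $\Sigma_{A,B}$, and set $d=(a-r)(b-r)$. We test $\mathcal H_0:\operatorname{rank}\Sigma_{A,B}\le r$. Let $\mathcal M$ be the set of covariances generated by Eq. (1) whose cross-block has rank exactly $r$.

We have $N$ i.i.d. rows, each revealing $X_S$ for a random set $S\subseteq O$. Put $q(D)=\mathbb P(D\subseteq S)$.

**Assumption 1 (MCAR).** *$S$ is independent of $X$, and $q(\{i,j\})>0$ for all $i,j\in O$.*

Mask coordinates may be dependent, and complete rows need not occur.

**Notation.** $P_D$ is the orthogonal projection onto $\operatorname{span}\{\Sigma^{1/2}e_i:i\in D\}$, and $\Sigma_D$ is a principal submatrix. Norms are Euclidean or Frobenius. Every node counts as its own ancestor.

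### 2.2 Local Power and Effective Sample Size

Fix $\Sigma\in\mathcal M$ and consider the alternatives $\Sigma^{1/2}(I+H/\sqrt N)\Sigma^{1/2}$, with $H$ symmetric. The Fisher information of one row in direction $H$ is

$$\mathcal I(H)=\tfrac12\,\mathbb E\|P_SHP_S\|^2. \tag{2}$$

The subspaces $U=\operatorname{ran}P_A\cap\ker P_B$ and $W=\operatorname{ran}P_B\cap\ker P_A$ are orthogonal and have dimensions $a-r$ and $b-r$. Let $P_U,P_W$ project onto them. The tangent space of the null is $\mathcal T=\{H:P_UHP_W=0\}$. The noncentralities for incomplete and complete data are

$$\lambda(H)=\min_{H'\in\mathcal T}\mathcal I(H-H'),\qquad \lambda_0(H)=\|P_UHP_W\|^2 .$$

Their meaning is given by standard likelihood theory (Appendix A).

**Proposition 1 (Power envelope).** *(i) A test with asymptotic level $\alpha$ along null sequences within $O(N^{-1/2})$ of $\Sigma$ has limiting power at most $\Phi(\sqrt{\lambda(H)}-z_{1-\alpha})$. (ii) A Wald statistic that uses neither $\mathcal G$ nor the mask law converges to $\chi^2_d(\lambda(H))$, for every $\Sigma\in\mathcal M$ and every $H$.*

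We study the *worst-case efficiency*

$$e^*=\inf_{\Sigma\in\mathcal M}\ \min_{H\notin\mathcal T}\frac{\lambda(H)}{\lambda_0(H)}=\inf_{\Sigma\in\mathcal M}\ \min_{H\notin\mathcal T}\frac{\mathcal I(H)}{\lambda_0(H)}. \tag{3}$$

Thus $N$ incomplete rows are always worth at least $e^*N$ complete rows in local power, and no larger constant has this property.

### 2.3 Existing Tests and the Collinearity Problem

Test-wise deletion has efficiency $q(O)$ at every $\Sigma$. The efficiency of MART depends on $\Sigma$. Take four unit-loading indicators of one unit-variance factor, with noise variance $\psi$, and let $a=b=2$ and $r=1$. Let entries be missing independently at rate $m=1-p$. The efficiency of MART is then

$$\frac{p^2\psi^2}{(\psi+m)^2+m^2}. \tag{4}$$

At $p=0.9$ and $\psi=0.25$ this is $0.38$, against $0.66$ for deletion. It tends to zero as the indicators become more reliable. Theorem 4 shows that the best test retains at least $p^3\approx0.73$ for every $\psi$.

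## 3 A GRAPHICAL EFFECTIVE SAMPLE SIZE

### 3.1 Witnesses and a Bound for Every Query

For $Z\subseteq V$, let $\operatorname{fam}(Z)$ consist of $Z$ and all its parents. Write $\operatorname{lat}(Z)=\operatorname{fam}(Z)\cap L$ and $\operatorname{obs}(Z)=\operatorname{fam}(Z)\cap O$.

**Definition 1 (Witness).** A set $Z$ is *overdetermined* if $|\operatorname{lat}(Z)|<|Z|$. A *circuit* is an inclusion-minimal overdetermined set. A *witness* is a set $\operatorname{obs}(Z)$, where $Z$ is a circuit.

A circuit has just enough structural equations to eliminate their latent variables. Its witness lists the observed variables that remain. Without latent variables, a witness is a node together with its parents. In an $r$-factor model, a witness has at most $r+1$ elements.

**Theorem 1 (Witness bound).** *Under Assumption 1, for every DAG and every query,*

$$e^*\ \ge\ q^*:=\min\{q(T\cup T'):\ T,T'\text{ witnesses},\ T\not\subseteq B,\ T'\not\subseteq A\}. \tag{5}$$

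### 3.2 The Exact Value for D-Separation

**Theorem 2 (Conditional independence queries).** *Suppose $C=A\cap B$ d-separates $A\setminus C$ from $B\setminus C$, so that $r=|C|$. Under Assumption 1, $e^*=q^*$.*

Suppose every pattern has positive probability. Then **test-wise deletion is minimax if and only if a witness meeting $A\setminus C$ and a witness meeting $B\setminus C$ together cover the query**.

For example, deletion is minimax for testing $X_i\perp X_j\mid X_C$ when $C$ is the parent set of $j$. On the other hand, if $L=\emptyset$ and in-degrees are at most $\Delta$, at most $2\Delta+2$ entries need to be seen together, however large $C$ is.

### 3.3 Exact Values for Latent Bottlenecks

Call a query *split* if there are disjoint node sets $V_A,V_B$ with these properties:

1. $V_A$ contains no ancestor of $B$ and $\operatorname{obs}(V_A)\subseteq A$, and likewise with $A$ and $B$ exchanged.
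2. $|V_A|-|\operatorname{lat}(V_A)|=a-r$ and $|V_B|-|\operatorname{lat}(V_B)|=b-r$.
3. $\operatorname{lat}(V_A)\cap\operatorname{lat}(V_B)=\emptyset$.

**Theorem 3 (Split queries).** *Under Assumption 1, a split query has*

$$e^*=\min\{q(\operatorname{obs}(Z)\cup\operatorname{obs}(Z')):\ Z\subseteq V_A,\ Z'\subseteq V_B\text{ circuits}\}. \tag{6}$$

The basic example has two clusters. The variables in $A$ are pure indicators of $r$ factors, those in $B$ are pure indicators of $r$ other factors, and the latent graph makes the rank $r$. Taking $V_A=A$ and $V_B=B$ shows that $e^*$ is the smallest probability of observing all variables of an $(r+1)\times(r+1)$ minor.

Theorem 6 of Anonymous (2027) is the case where $V_A$ and $V_B$ are single isolated nodes. Eq. (6) shows that the efficiency MART achieves there is optimal.

When both sides share their factors, indicators on one side can stand in for missing indicators on the other. This nearly halves the exponent.

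**Theorem 4 (Shared factors).** *Let $A,B$ be disjoint. Let $\mathcal G$ consist of $r$ latent roots, each a parent of every observed node. Under Assumption 1:*

*(i) If the mask law is exchangeable, then $e^*=q(D)$ for any $D$ with $|D|=r+2$.*

*(ii) If entries are observed independently with probabilities $p_1\le\dots\le p_n$, then $e^*\ge p_1\cdots p_{r+2}$. Equality holds if these $r+2$ variables meet both $A$ and $B$.*

The lower bounds hold for the entire information matrix, so they apply to every smooth hypothesis about $\Sigma$. Some restriction on the mask is unavoidable.

**Proposition 2 (No universal formula).** *In the one-factor model with $a=b$ even and $n>50$, no family $\mathcal D$ of subsets of $O$ satisfies $e^*=\min_{D\in\mathcal D}q(D)$ for all mask laws obeying Assumption 1.*

### 3.4 Why Pairs Do Not Suffice

In Theorems 2 and 3, define the *width* $w$ as the largest size of a union appearing in the formula. In Theorem 4, set $w=r+2$. Independent observation at rate $p$ then gives $e^*=p^w$ in all three cases.

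Call a vector statistic $\widehat\theta$ *$k$-wise* at $\Sigma$ if

$$\sqrt N(\widehat\theta-\theta)=\frac1{\sqrt N}\sum_{t=1}^N\ \sum_{1\le|D|\le k}\frac{1\{D\subseteq S_t\}}{q(D)}\,\varphi_D(X_{t,D})+o_{\mathbb P}(1), \tag{7}$$

where the $\varphi_D$ are centered and square integrable. The estimator used by MART is 2-wise (Anonymous, 2027, Thm. 2), as are pairwise sample correlations. Under $H$, Eq. (7) has a limit $\mathcal N(\mu,\Upsilon)$. Let $\lambda_\varphi(H)=\mu^{\mathsf T}\Upsilon^+\mu$ be its noncentrality.

**Theorem 5 (Zero efficiency below the width).** *Take a graph and query as in Theorem 2, 3 or 4. Suppose every pattern has positive probability, and let $k<w$. There are $\Sigma_j\in\mathcal M$ and $H_j$ with $\lambda_0(H_j)=1$ such that $\sup_\varphi\lambda_\varphi(H_j)\to0$, where the supremum is over all $k$-wise statistics.*

*In particular, let $w\ge3$ and suppose MART's fitted factors have positive definite limits. For every fixed $\tau$, its limiting power against $\tau H_j$ is at most $\alpha+o(1)$ as $j\to\infty$.*

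Deletion has noncentrality $q(O)\tau^2$ along the whole sequence. For a d-separation query, $w=2$ forces every witness meeting $O\setminus C$ to be a singleton. By Lemma 1 below, each variable outside $C$ is then independent of all other query variables. For every other d-separation query, MART has worst-case efficiency zero.

### 3.5 A Finite-Sample Guarantee

Eq. (3) lets $N\to\infty$ before taking the worst case. The next result shows that the benefit of small witnesses does not depend on this order. Let $\rho$ be the $(r+1)$th canonical correlation between $X_A$ and $X_B$.

**Proposition 3 (No condition number).** *There is a test, not using the graph, with level $\alpha$ for every $N$ and every nonsingular centered Gaussian null. Suppose the data come from Eq. (1) on any DAG in which each union $D$ of two witnesses has $|D|\le w_0$ and $q(D)\ge q_0>0$. If $\rho>0$, the test has power at least $1-2\alpha$ whenever*

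$$N\ge\frac{300\,n^2\{w_0\log(2n)+\log(2/\alpha)\}}{q_0\,\rho^2}.$$

We do not claim that this test is computationally efficient or that the factor $n^2$ is optimal.

## 4 EXAMPLES

Table 1 evaluates the formulas. For the latent tree, the leaves are observed, $B$ consists of the leaves below a latent child of the root, and $A$ contains the other leaves. Remove the root and that child, and let $V_A,V_B$ be the remaining nodes on each side. Identifying each node with its incoming edge, the circuits in these sets are the leaf-to-leaf paths. Their witnesses are pairs.

**Table 1:** Worst-case efficiency under independent observation with $p=0.9$.

| Model and query | $n$ | Width | Best test | Deletion | MART |
|---|---|---|---|---|---|
| $X_i\perp X_j\mid X_{\operatorname{pa}(j)}$ | 22 | 22 | 0.098 | 0.098 | 0 |
| One shared factor | 40 | 3 | 0.729 | 0.015 | 0 |
| Two shared factors | 40 | 4 | 0.656 | 0.015 | 0 |
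| Two clusters, two factors each | 40 | 6 | 0.531 | 0.015 | 0 |
| Latent tree, $r=1$ | 40 | 4 | 0.656 | 0.015 | 0 |

## 5 CONCLUSION

A single effective sample size cannot calibrate a pairwise rank test, but one does describe the power that the best test can guarantee. We determined it for all d-separation queries, for split latent queries, and for shared factors under exchangeable masks. The graph sets how many entries must be seen together, and this number is often larger than two and much smaller than the query. For other rank constraints we have only the lower bound of Theorem 1. All results assume Gaussian data and MCAR.

## A LOCAL POWER

*Proof of Proposition 1.* Under MCAR the mask law factors out of the likelihood. What remains is a smooth Gaussian family with finitely many patterns, so it is locally asymptotically normal with information (2) (van der Vaart, 1998, Ch. 7). The information is positive definite because every pair is sometimes observed.

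Near $\Sigma$, the null is the zero set of the Schur complement of an invertible $r\times r$ block of $\Sigma_{A,B}$. Up to a change of basis, its derivative is $H\mapsto P_UHP_W$. This map is onto a $d$-dimensional space because $U\perp W$. The null is therefore a manifold with tangent space $\mathcal T$.

For (i), choose a null sequence whose local parameter tends to the minimizer $H'$ defining $\lambda(H)$. Under this sequence, the log likelihood ratio of the alternative converges to $\mathcal N(-\lambda(H)/2,\lambda(H))$. Apply the Neyman–Pearson lemma.

For (ii), let $\widetilde\Sigma$ be the pairwise estimate, and let $\widehat\Sigma$ minimize

$$\sum_t\big\|\widetilde\Sigma_{S_t}^{-1/2}(X_{t,S_t}X_{t,S_t}^{\mathsf T}-\Gamma_{S_t})\widetilde\Sigma_{S_t}^{-1/2}\big\|^2$$

over symmetric $\Gamma$. This is one Fisher scoring step. Since $\widetilde\Sigma$ is consistent, the normal equations and the central limit theorem show that $\sqrt N\,\Sigma^{-1/2}(\widehat\Sigma-\Sigma)\Sigma^{-1/2}$ is asymptotically Gaussian with mean $H$ and precision $\mathcal I$.

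The Wald statistic on the trailing singular subspaces of $\widehat\Sigma_{A,B}$ (Kleibergen & Paap, 2006) thus has a $\chi^2_d$ limit. Its noncentrality is $\min\{\mathcal I(K):P_UKP_W=P_UHP_W\}=\lambda(H)$. □

*Derivation of Eq. (4).* Here $d=1$, so the working weight cancels and the efficiency is a variance ratio. The normal coordinate is $\widehat\Sigma_{13}-\widehat\Sigma_{14}-\widehat\Sigma_{23}+\widehat\Sigma_{24}$. With $s=1+\psi$, Gaussian fourth moments give the pairwise asymptotic variance

$$4\Big\{\frac{s^2+1}{p^2}-\frac{2(s+1)}p+2\Big\}=\frac{4\{(\psi+m)^2+m^2\}}{p^2}.$$

The complete-data variance is $4\psi^2$.

## B THE WITNESS DECOMPOSITION

For $V_0\subseteq V$, let $G$ be the submatrix of $\Omega^{-1/2}F$ with rows $V_0$ and columns $\operatorname{lat}(V_0)$. Let $J$ be the submatrix with rows $V_0$ and columns $O$. If $G^{\mathsf T}g=0$, then

$$(J^{\mathsf T}g)^{\mathsf T}X_O=\sum_{z\in V_0}g_z\,\varepsilon_z/\sqrt{\omega_z}. \tag{8}$$

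The right side has variance $\|g\|^2$. Hence $g\mapsto\Sigma^{1/2}J^{\mathsf T}g$ is an isometry on $\ker G^{\mathsf T}$. Its range $E(V_0)$ has dimension at least $|V_0|-|\operatorname{lat}(V_0)|$.

**Lemma 1.** *If $\dim E(V_0)=|V_0|-|\operatorname{lat}(V_0)|$, the projection onto $E(V_0)$ is a finite sum $\sum_\nu f_\nu f_\nu^{\mathsf T}$. Each $f_\nu$ lies in $\operatorname{ran}P_{T_\nu}$, where $T_\nu$ is the witness of a circuit in $V_0$. For $V_0=V$ the hypothesis holds and the sum is $I$. Equivalently, $\Sigma^{-1}$ is a sum of positive semidefinite rank-one matrices supported on witnesses.*

*Proof.* By hypothesis, $G$ has full column rank $k=|\operatorname{lat}(V_0)|$. Let $\Pi$ project onto $\ker G^{\mathsf T}$. The Gram determinant formula and Cauchy–Binet give

$$y^{\mathsf T}\Pi y=\frac{\det([G,y]^{\mathsf T}[G,y])}{\det(G^{\mathsf T}G)}=\sum_{Y\subseteq V_0,\ |Y|=k+1}\frac{\det[G_Y,y_Y]^2}{\det(G^{\mathsf T}G)},$$

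where the subscript selects rows. Each summand is $(g_Y^{\mathsf T}y)^2$ for a cofactor vector $g_Y\in\ker G^{\mathsf T}$ supported on $Y$.

If $g_Y\ne0$, then $G_Y$ has rank $k$ and $g_Y$ spans its left kernel. The set $Y$ is overdetermined, so it contains a circuit $Z$. The rows indexed by $Z$ occupy fewer than $|Z|$ columns and are therefore dependent. It follows that $g_Y$ is supported on $Z$, and $J^{\mathsf T}g_Y$ is supported on $\operatorname{obs}(Z)$. Now apply the isometry.

For $V_0=V$, invertibility of $F$ gives full column rank, so $\dim E(V)=n$. □

**Lemma 2.** *If $\sum_\nu f_\nu f_\nu^{\mathsf T}\preceq I$ and $f_\nu\in\operatorname{ran}P_{T_\nu}$, then*

$$2\,\mathcal I(H)\ge\sum_{\nu,\nu'}q(T_\nu\cup T_{\nu'})\,(f_\nu^{\mathsf T}Hf_{\nu'})^2 .$$

*Proof.* Applying the hypothesis on each side gives $\|K\|^2\ge\sum_{\nu,\nu'}(f_\nu^{\mathsf T}Kf_{\nu'})^2$ for every $K$. Take $K=P_SHP_S$ and keep the terms with $T_\nu\cup T_{\nu'}\subseteq S$. In these terms $P_S$ fixes both vectors. Take expectations. □

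*Proof of Theorem 1.* Use Lemma 1 with $V_0=V$, and put $K=P_UHP_W+P_WHP_U$. Then

$$2\lambda_0(H)=\|K\|^2=\operatorname{tr}(KH)=\sum_{\nu,\nu'}(f_\nu^{\mathsf T}Kf_{\nu'})(f_\nu^{\mathsf T}Hf_{\nu'}).$$

We have $P_Uf_\nu=0$ if $T_\nu\subseteq B$, and $P_Wf_\nu=0$ if $T_\nu\subseteq A$. Every nonzero term therefore has $q(T_\nu\cup T_{\nu'})\ge q^*$. Cauchy–Schwarz and Lemma 2 give $q^*\|K\|^4\le\|K\|^2\cdot2\mathcal I(H)$. This is $\mathcal I(H)\ge q^*\lambda_0(H)$. □

## C LEAST FAVORABLE PARAMETERS

We shrink the noise in two circuits at different rates. A correlation between their residuals then becomes invisible unless both witnesses are fully observed.

**Lemma 3.** *Let $Z,Z'$ be disjoint circuits with $\operatorname{lat}(Z)\cap\operatorname{lat}(Z')=\emptyset$, and let $T,T'$ be their witnesses. For all small $t>0$ there are $\Sigma_t\in\mathcal M$ and orthonormal vectors $f\in\operatorname{ran}P_T$, $g\in\operatorname{ran}P_{T'}$ such that:*

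*(a) $f\in E(Z)$ and $g\in E(Z')$;*

*(b) $\|P_Df\|=O(t)$ if $T\not\subseteq D$;*

*(c) $\|P_Dg\|=O(t)$ if $T\subseteq D$ and $T'\not\subseteq D$.*

*Consequently, $H_t=fg^{\mathsf T}+gf^{\mathsf T}$ satisfies $P_DH_tP_D\to0$ unless $T\cup T'\subseteq D$, and $\limsup_{t\to0}\mathcal I(H_t)\le q(T\cup T')$.*

*Proof.* **Step 1: residuals with full support.** By minimality and Hall's theorem, $|\operatorname{lat}(Z)|=|Z|-1$, and each $Z\setminus\{z\}$ can be matched onto $\operatorname{lat}(Z)$ along the nonzero pattern of $F$. Distinct matchings contribute distinct monomials to a minor of $F$.

For generic $F$, the left kernel of $F_{Z,L}$ is therefore spanned by a cofactor vector $c$. The vector $u=F_{Z,O}^{\mathsf T}c$ has entries $u_i=\pm\det F_{Z,\operatorname{lat}(Z)\cup\{i\}}$. For $i\in T$, match $i$ to a node $z\in Z$ whose family contains it, and match $Z\setminus\{z\}$ onto $\operatorname{lat}(Z)$. This shows that generically $\operatorname{supp}u=T$. Define $c'$ and $v$ from $Z'$ in the same way.

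Fix such an $F$, together with variances $\omega^0$ giving cross-rank $r$. Multiply the variances by $t^4$ on $Z$ and by $t^2$ on $Z'$. Some $r\times r$ minor is a polynomial in $t$ that is nonzero at $t=1$, so $\Sigma_t\in\mathcal M$ for all small $t>0$.

Let $f,g$ be the normalizations of $\Sigma_t^{1/2}u$ and $\Sigma_t^{1/2}v$. Since $u^{\mathsf T}X_O=c^{\mathsf T}\varepsilon_Z$ and $v^{\mathsf T}X_O=c'^{\mathsf T}\varepsilon_{Z'}$, they are orthogonal and satisfy (a).

**Step 2: variances.** For $y\in\mathbb R^O$, write $y^{\mathsf T}X_O=\gamma(y)^{\mathsf T}\varepsilon$. The map $\gamma$ is injective, does not depend on $t$, and satisfies $\gamma(y)^{\mathsf T}F_{V,L}=0$. Suppose $\gamma(y)$ is supported on $Z\cup Z'$. The two circuits have disjoint latent columns, so its restrictions are multiples of $c$ and $c'$. Hence $y\in\operatorname{span}(u,v)$.

Write $y=\xi u+\zeta v+y_0$, with $y_0$ in a fixed complement of this span. Let $s$ be the standard deviation of $y^{\mathsf T}X_O$. The noise terms outside $Z\cup Z'$ give $\|y_0\|=O(s)$. Thus $(\xi u+\zeta v)^{\mathsf T}X_O$ also has standard deviation $O(s)$, which yields $|\zeta|=O(s/t)$. The residuals $u^{\mathsf T}X_O$ and $v^{\mathsf T}X_O$ have standard deviations of exact order $t^2$ and $t$, so

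$$|\operatorname{Corr}(u^{\mathsf T}X_O,y^{\mathsf T}X_O)|=O(t^2)\frac{|\xi|+\|y_0\|}s,\qquad |\operatorname{Corr}(v^{\mathsf T}X_O,y^{\mathsf T}X_O)|=O(t)\frac{|\zeta|+\|y_0\|}s .$$

All constants are independent of $t$ and $y$.

**Step 3: a missing coordinate.** The norms $\|P_Df\|$ and $\|P_Dg\|$ are the suprema of these correlations over $y$ supported on $D$.

If $i\in T\setminus D$, then $y_i=0$ and $u_i\ne0$. So $|\xi|=O(|\zeta|+\|y_0\|)=O(s/t)$, which proves (b).

If $T\subseteq D$ and $i\in T'\setminus D$, then $y_i=u_i=0$ and $v_i\ne0$. So $|\zeta|=O(\|y_0\|)=O(s)$, which proves (c).

The last claim follows from (b), (c) and $\|H_t\|^2=2$. □

*Proof of Theorem 2.* Let $T=\operatorname{obs}(Z)$ meet $A\setminus C$, and let $T'=\operatorname{obs}(Z')$ meet $B\setminus C$. By Theorem 1, it suffices to show $e^*\le q(T\cup T')$.

A circuit contains only ancestors of $O$. Otherwise, take its topologically last non-ancestor. This node is latent and has no child in the circuit. Removing it removes one equation and at least one latent variable, which contradicts minimality.

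Form the moral graph of the ancestors of $O$ and delete $C$. By d-separation, no component meets both $A\setminus C$ and $B\setminus C$ (Lauritzen et al., 1990).

We claim that the sets $\operatorname{fam}(z)\setminus C$, for $z\in Z$, are nonempty and lie in one component. Each is a clique, so the claim holds when $|Z|=1$. If $|Z|>1$, minimality forces each family to contain a latent node. It also rules out a partition of $Z$ into two parts with disjoint latent sets, since one part would be overdetermined. The cliques are therefore linked through latent nodes, which proves the claim.

The same holds for $Z'$, in a different component. Hence Lemma 3 applies, and $T\subseteq A$ and $T'\subseteq B$.

Since $r=|C|$, we have $P_U=P_A-P_C$ and $P_W=P_B-P_C$. Part (b) gives $P_Cf\to0$, and part (c) gives $\|P_Cg\|\le\|P_Ag\|\to0$. Also $P_Ug=0$. Thus $\lambda_0(H_t)=\|P_Uf\|^2\|P_Wg\|^2\to1$, and Eq. (3) gives the bound. □

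*Proof of Theorem 3.* By Eq. (8) and condition 1, $E(V_A)\subseteq U$. By condition 2, its dimension is at least $a-r=\dim U$. So $E(V_A)=U$, and likewise $E(V_B)=W$.

Lemma 1 now decomposes $P_U$ and $P_W$ over circuits in $V_A$ and $V_B$. Apply Lemma 2 to the combined family, whose sum is $P_U+P_W\preceq I$, and keep only the cross terms. Their unweighted sum is $2\lambda_0(H)$, which proves the lower bound.

Conversely, condition 3 lets us apply Lemma 3 to any pair in Eq. (6). By (a), $f\in U$ and $g\in W$, so $\lambda_0(H_t)=1$. This proves the upper bound. □

## D SHARED FACTORS

*Proof of Theorem 4.* Write $\Sigma=\Psi+\Lambda\Lambda^{\mathsf T}$, where $\Psi\succ0$ is diagonal and $\Lambda$ has $r$ columns. Put $\phi(D)=\|P_DHP_D\|^2$.

**Step 1: deleting one variable.** Let $h_i$ be the normalization of $\Sigma^{-1/2}e_i$, so that $P_{O\setminus i}=I-h_ih_i^{\mathsf T}$. For $\|H\|=1$,

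$$\delta_i:=1-\phi(O\setminus i)=2\|Hh_i\|^2-(h_i^{\mathsf T}Hh_i)^2\le\min\{1,\,2\|Hh_i\|^2\}.$$

Let $\eta_i=\Psi_{ii}(\Sigma^{-1})_{ii}\in(0,1]$. The matrix $\sum_i\eta_ih_ih_i^{\mathsf T}=\Sigma^{-1/2}\Psi\Sigma^{-1/2}$ lies between $0$ and $I$, and at least $n-r$ of its eigenvalues equal one. Therefore

$$\sum_i\delta_i\le\sum_i(1-\eta_i)+2\sum_i\eta_i\|Hh_i\|^2\le r+2 .$$

Every marginal $\Sigma_D$ is again of the same form. Applying the argument to that marginal gives

$$\sum_{i\in D}\{\phi(D)-\phi(D\setminus i)\}\le(r+2)\,\phi(D)\qquad\text{for all }D\subseteq O. \tag{9}$$

**Step 2: exchangeable masks.** Let $\phi_s$ be the average of $\phi$ over sets of size $s$. Eq. (9) gives $\phi_{s-1}\ge(1-(r+2)/s)\phi_s$. Iterating,

$$\phi_s\ge\binom s{r+2}\binom n{r+2}^{-1}\|H\|^2 ,$$

which is trivial for $s<r+2$. Averaging over $s=|S|$ gives $\mathcal I(H)\ge q(D)\|H\|^2/2\ge q(D)\lambda_0(H)$ for $|D|=r+2$.

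**Step 3: independent masks.** Put $\kappa_i=-\log p_i$. Let $S_\tau$ retain each $i$ independently with probability $e^{-\kappa_i\tau}$. Each summand in Eq. (9) lies in $[0,\phi(D)]$, so

$$\frac{d}{d\tau}\mathbb E\phi(S_\tau)=-\mathbb E\sum_{i\in S_\tau}\kappa_i\{\phi(S_\tau)-\phi(S_\tau\setminus i)\}\ge-(\kappa_1+\dots+\kappa_{r+2})\,\mathbb E\phi(S_\tau).$$

Integrating from $0$ to $1$ proves the lower bound in (ii).

**Step 4: sharpness.** Let $D$ have size $r+2$ and meet both sides. Set loadings to zero so that $D\cap A$ loads only on the first $|D\cap A|-1$ factors, and $D\cap B$ loads only on the remaining factors. Since $a,b\ge r+1$, both loading blocks still have generic rank $r$.

In this subgraph, $D\cap A$ and $D\cap B$ are circuits with disjoint latent sets. Lemma 3 applies, and Eq. (8) gives $f\in U$ and $g\in W$. Hence $e^*\le q(D)$. □

*Proof of Proposition 2.* Suppose such a family exists. Independent masks give $e^*=p^3$, so every set in $\mathcal D$ has at most three elements.

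Take $\Sigma=I+\mathbf 1\mathbf 1^{\mathsf T}$, and choose $\sigma\in\{\pm1\}^O$ summing to zero on each of $A$ and $B$. The mask picks $i$ uniformly and reveals $i$ together with all variables of the opposite sign. Every set of at most three variables is then observed with probability at least $1/n$.

Let $H=\sigma\sigma^{\mathsf T}$. Since $\Sigma$ fixes $\mathbf 1^\perp$ pointwise, $\lambda_0(H)=ab=n^2/4$. For every possible pattern,

$$\|P_SHP_S\|=\sigma_S^{\mathsf T}\Sigma_S^{-1}\sigma_S=\min_{l\in\mathbb R}\{\|\sigma_S-l\mathbf 1\|^2+l^2\}\le5,$$

as the choice $l=-\sigma_i$ shows. Thus $e^*\le50/n^2<1/n$, a contradiction. □

## E STATISTICS OF LOW ORDER

*Proof of Theorem 5.* Index the matrix $Q_{D,D'}=q(D\cup D')/\{q(D)q(D')\}$ by sets with $1\le|D|\le k$. It is the Gram matrix of the functions $1\{D\subseteq S\}/q(D)$. These are linearly independent under full support, so its least eigenvalue $\beta$ is positive. It depends only on the mask law and $k$.

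Let $s_D$ be the score of $X_D$ in direction $H$, so that $\mathbb Es_D^2=\frac12\|P_DHP_D\|^2$. For fixed $D\subseteq D'$ we have $\mathbb E[s_{D'}\mid X_D]=s_D$. Le Cam's third lemma therefore gives $\mu=\sum_D\mathbb E[\varphi_Ds_D]$. For any $y$, conditioning on $X$ and applying Cauchy–Schwarz give, respectively,

$$y^{\mathsf T}\Upsilon y\ge\beta\sum_D\mathbb E(y^{\mathsf T}\varphi_D)^2,\qquad (y^{\mathsf T}\mu)^2\le\sum_D\mathbb E(y^{\mathsf T}\varphi_D)^2\cdot\sum_D\mathbb Es_D^2 .$$

Hence

$$\sup_\varphi\lambda_\varphi(H)\le\frac1{2\beta}\sum_{|D|\le k}\|P_DHP_D\|^2. \tag{10}$$

Take the path from the relevant upper-bound proof with $|T\cup T'|=w$. Then $\lambda_0(H_t)\to1$, and Eq. (10) tends to zero by Lemma 3 because $k<w$. Rescale $H_t$ to obtain $H_j$.

At each fixed $\Sigma_j$, MART asymptotically compares a fixed quadratic form of a 2-wise statistic with its null quantile (Anonymous, 2027, Thm. 5 and its proof). By contiguity and the Neyman–Pearson lemma, its limiting power is at most $\Phi(|\tau|\sqrt{\lambda_\varphi(H_j)}-z_{1-\alpha})$. This tends to $\alpha$. □

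## F THE FINITE-SAMPLE TEST

*Proof of Proposition 3.* For nonempty $D$, let $\widehat\Sigma^D$ be the second-moment matrix of $X_D$ over the $N_D$ rows that observe $D$. Put

$$\epsilon_D=\Big(\sqrt{|D|}+\sqrt{2\log\{2(2n)^{|D|}/\alpha\}}\Big)\Big/\sqrt{N_D}.$$

Let $\mathcal C$ contain all $\Gamma\succ0$ such that $(1-\epsilon_D)^2\Gamma_D\preceq\widehat\Sigma^D\preceq(1+\epsilon_D)^2\Gamma_D$ whenever $\epsilon_D<1$. Reject if no $\Gamma\in\mathcal C$ has cross-rank at most $r$.

For $M\ge k$, the singular values of an $M\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt M$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001, Thm. II.13). Conditional on the masks, this gives $\mathbb P(\Sigma\notin\mathcal C)\le\alpha\sum_{D\neq\emptyset}(2n)^{-|D|}<\alpha$. This proves the level claim.

Let $\Xi=w_0\log(2n)+\log(2/\alpha)$. By Chernoff's bound, every union of two witnesses has $N_D\ge Nq_0/2$, except with probability at most $(2n)^{w_0}e^{-Nq_0/8}\le\alpha$. On this event, the largest $\epsilon_D$ over these unions, denoted $\epsilon$, satisfies $\epsilon^2<12\,\Xi/(Nq_0)$. Thus $\epsilon<\rho/(5n)\le1/10$.

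Suppose also that $\Sigma,\Gamma\in\mathcal C$, and put $H=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}-I$. For each such union, the operator norm of $P_DHP_D$ is at most $\{(1+\epsilon)/(1-\epsilon)\}^2-1\le5\epsilon$. Lemma 1 gives

$$\|H\|^2=\sum_{\nu,\nu'}(f_\nu^{\mathsf T}Hf_{\nu'})^2\le25\epsilon^2\Big(\sum_\nu\|f_\nu\|^2\Big)^2=25n^2\epsilon^2<\rho^2 .$$

The $(r+1)$th singular value of $P_AP_B$ is $\rho$. By Weyl's inequality, $P_A(I+H)P_B$ has rank above $r$, and hence so does $\Gamma_{A,B}$. The test therefore rejects with probability at least $1-2\alpha$. □

## G RELATED WORK

**Efficiency with incomplete data.** Berrett (2024) characterizes efficient variances for general observation patterns through a quadratic optimization problem. Cheng et al. (2023) give local minimax results for linear regression with structured missingness. Xu et al. (2022) and Romero-Madroñal et al. (2026) compare complete-case and available-case procedures. Our Proposition 1 is a standard result of this kind. The new step is to minimize the efficiency over a causal model and evaluate the minimum from its graph.

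**Missing data in causal discovery.** Strobl et al. (2018) study when deletion is sound, and Robinson & Lall (2026) calibrate conditional independence tests after imputation. The rank-testing setting, its local comparison with deletion, and the co-observation matrix $Q$ for pairs come from Anonymous (2027).

**Origins of the tools.** Circuits are the minimal structurally overdetermined sets of fault diagnosis (Krysander et al., 2008). They are also circuits of a transversal matroid, a structure that Dai et al. (2026) use for equivalence of latent causal models. The Cauchy–Binet expansion of least squares goes back to Jacobi; see Ben-Tal & Teboulle (1990). In the terminology of Boman et al. (2005), Lemma 1 bounds the factor width of $\Sigma^{-1}$. Using small marginals to avoid condition numbers, as Proposition 3 does, is familiar from complete-data graphical modeling (Misra et al., 2020).
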